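\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\ZC{\mathcal{Z}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Uniqueness for the stochastic Fokker-Planck PIDE of conditional McKean-Vlasov jump diffusions: Lipschitz coefficients, and a sharp H\"older threshold under non-degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to decide when the stochastic Fokker-Planck PIDE of Agram and \O ksendal determines the conditional law of a McKean-Vlasov jump diffusion with common Brownian noise. We treat bounded coefficients, square integrable jumps and arbitrary initial laws.

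For Lipschitz coefficients, which may degenerate, we prove that the conditional law is the only probability-valued solution.

We also consider individual noise that is at least as non-degenerate as a $\kappa$-stable process, $0<\kappa<2$. Here the drift and the Brownian coefficients are $\theta$-H\"older in the state, the jump coefficient is $\frac{1+\theta}2$-H\"older, and all three are Lipschitz in the law for the norm dual to $C^\theta$. The equation is well posed throughout this class if and only if $\theta>1-\kappa/2$. Above this threshold we also obtain:
\begin{itemize}
\item Weak existence and uniqueness for the state equation.
\item A Lebesgue density for the conditional law, for almost every $(t,\omega)$.
\end{itemize}
\end{abstract}

\textbf{Keywords:} Jump diffusion; common noise; conditional McKean-Vlasov equation; stochastic Fokker-Planck equation; pathwise uniqueness; regularisation by noise.

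\section{Introduction}
In a conditional McKean-Vlasov jump diffusion, the coefficients depend on the law of the state given a common Brownian motion. This law is a random measure. Agram \& \O ksendal \cite[Theorem 3.3]{AO} proved that it solves a nonlinear stochastic partial integro-differential equation (PIDE) of Fokker-Planck type. To use this equation as the dynamics of a control problem, one must know that it has no other solution. In \cite[Remark 3.4]{AO} the authors indicate that the method of \cite{CG} should give this for smooth coefficients, and they adopt uniqueness as a hypothesis.

Without jumps, Kurtz \& Xiong \cite{KX} proved uniqueness among solutions with square integrable densities. Coghi \& Gess \cite{CG} reached measure-valued solutions by duality, for coefficients with more than $d/2+2$ bounded derivatives. Degenerate linear equations with jumps are solved in Sobolev-type spaces by Leahy \& Mikulevi\v cius \cite{LM} and Gy\"ongy \& Wu \cite{GW}. For the equations of nonlinear filtering with jumps, see Ceci \& Colaneri \cite{CC} and Qiao \cite{Q} on uniqueness, and Davie, Germ \& Gy\"ongy \cite{DGG} on densities.

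Two papers seem closest to the present one. Lacker, Shkolnikov \& Zhang \cite{LSZ} prove a superposition principle with common noise and no jumps, and deduce uniqueness of measure-valued solutions for Lipschitz coefficients. Frikha, Konakov \& Menozzi \cite{FKM} treat stable-driven McKean-Vlasov equations with H\"older coefficients, using the H\"older dual distance that we use below. Their equation has no common noise and no Brownian term.

The present paper adds the following, for bounded coefficients and square integrable jumps. The precise assumptions are in Section 3.
\begin{itemize}
\item For Lipschitz coefficients, the Fokker-Planck PIDE characterises the conditional law. We need no ellipticity, no density and no invertibility of the jump maps.
\item The same holds for H\"older coefficients if the individual noise is non-degenerate of order $\kappa$, in the sense of assumption (H). All Brownian coefficients, including that of the common noise, may degenerate, depend on the law, and be only $\theta$-H\"older with $\theta>1-\kappa/2$.
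\item For the class (H) this threshold is exact. Uniqueness can fail for every $\theta\le1-\kappa/2$, in every dimension.
\item Under (H) and above the threshold, the conditional law has a density for almost every $(t,\omega)$. Absolute continuity is an assumption in \cite[Section 5]{AO}.
\end{itemize}

The threshold has a scaling explanation. The individual noise mixes a ball of radius $\la$ at rate $\la^{-\kappa}$, while a $\theta$-H\"older Brownian coefficient distorts it at rate $\la^{2\theta-2}$. A balance of this kind also occurs in the regularity theory of Barles et al \cite{BCCI}. To turn it into a proof for measures, we compare two solutions through $\chi^2$-type divergences of their mollifications, at all scales simultaneously. We borrow the idea of mollifying the equation from \cite{KX}, and we use a local form of the grand maximal function of Fefferman \& Stein \cite{FS}.

The plan is as follows. Section 2 collects notation and tools. Section 3 describes the model and states the main theorem. Section 4 proves a stability estimate, and Section 5 derives well-posedness. Densities are treated in Section 6, and Section 7 gives two examples of non-uniqueness.

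\section{Preliminaries}
The letters $C,c$ denote positive constants that may change from line to line. We write $\asymp$ for two-sided bounds up to such constants.

\subsection{Measures and coefficients}
Let $\mathcal P$ be the space of probability measures on $\RR^d$ with the weak topology. Let $W_2\in[0,\infty]$ be the quadratic Wasserstein distance. For $0<\theta<1$ put
$$d_\theta(\mu,\mu')=\sup\{\<\mu-\mu',\varphi\>:\ |\varphi|\le1,\ |\varphi(x)-\varphi(x')|\le|x-x'|^\theta\}.$$
This is a complete metric for the topology of $\mathcal P$.

We fix a $\sigma$-finite measure $\nu$ on a standard Borel space $\ZC$, and a function $\ell:\ZC\to(0,\infty)$ with $\int\ell^2d\nu<\infty$. A \emph{triple} $a=(\alpha,\beta,\gamma)$ consists of Borel maps $\alpha:\RR^d\to\RR^d$, $\beta:\RR^d\to\RR^{d\times m}$ and $\gamma:\RR^d\times\ZC\to\RR^d$. The columns of $\beta$ are $\beta_1,\dots,\beta_m$. Put
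$$\|a\|=\sup_x|\alpha(x)|+\sup_x|\beta(x)|+\sup_{x,\zeta}|\gamma(x,\zeta)|/\ell(\zeta).$$
We call $a$ \emph{$K$-Lipschitz} if $\|a\|\le K$ and $\|a(\cdot+h)-a\|\le K|h|$ for all $h\in\RR^d$. With $\Theta_\zeta(x)=x+\gamma(x,\zeta)$, define
\begin{align*}
A_0^a\varphi&=\alpha\cdot\nabla\varphi+\frac12\sum_{j=1}^m\beta_j^{T}\nabla^2\varphi\,\beta_j+\int_\ZC\big\{\varphi\circ\Theta_\zeta-\varphi-\gamma(\cdot,\zeta)\cdot\nabla\varphi\big\}\nu(d\zeta),\\
A_1^a\varphi&=\beta_1\cdot\nabla\varphi.
\end{align*}

\subsection{The linear equation}
Let $B_1$ be a real Brownian motion on $(\Omega,\mathbb G=\{\mathcal G_t\}_{t\le T},P)$. All filtrations satisfy the usual conditions. Let $a_t$ be a predictable triple with $\|a_t\|$ uniformly bounded. A \emph{source} is a predictable process $S_t$ of nonnegative measures with uniformly bounded mass. A solution of
\begin{equation}\label{lin}
d\<\rho_t,\varphi\>=\big(\<\rho_t,A_0^{a_t}\varphi\>+\<S_t,\varphi\>\big)dt+\<\rho_t,A_1^{a_t}\varphi\>dB_1(t);\quad\varphi\in C_c^\infty(\RR^d),
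\end{equation}
is required to be adapted, weakly continuous and nonnegative, with uniformly bounded mass. By cutting off, \eqref{lin} extends to $\varphi\in C_b^\infty$. If no source is mentioned, then $S=0$.

Let $B=(B_1,\dots,B_m)$ be a Brownian motion and $\widetilde N$ a compensated Poisson measure with intensity $dt\,\nu(d\zeta)$, both for a filtration $\mathbb F\supset\mathbb G$. We use two settings:
\begin{itemize}
\item $\mathbb G$ is the filtration $\mathbb F^{(1)}$ generated by $B_1$.
\item The space is a product $\Omega\times\Omega'$, and $\Omega'$ carries $B_2,\dots,B_m$, $\widetilde N$ and some independent uniform variables known at time $0$.
\end{itemize}
Part (i) of the next lemma is essentially \cite[Theorem 3.3]{AO}.

\begin{lemma}\label{proj}
(i) In either setting, let $X$ solve on $[s,T]$ the equation
\begin{equation}\label{sde}
dX(t)=\alpha_t(X(t))dt+\beta_t(X(t))dB(t)+\int_\ZC\gamma_t(X(t^-),\zeta)\widetilde N(dt,d\zeta).
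\end{equation}
If $H\ge0$ is bounded and $\mathcal F_s$-measurable, then $\rho_t=\EE[H\delta_{X(t)}|\mathcal G_T]$ solves \eqref{lin} on $[s,T]$.

(ii) If $a_t$ is $K$-Lipschitz, then for every source $S$ equation \eqref{lin} has a solution with $\rho_0=0$. Its mass is $\int_0^tS_s(\RR^d)ds$.
\end{lemma}

\dproof
(i) On $\mathcal F_t$-measurable variables, $\EE[\cdot|\mathcal G_T]$ equals $\EE[\cdot|\mathcal G_t]$. It commutes with square integrable $dB_1$-integrals, and it annihilates those with respect to $B_2,\dots,B_m,\widetilde N$. These facts follow from martingale representation in the first setting, and from the stochastic Fubini theorem in the second. Applying them to the It\^o formula for $H\varphi(X(t))$ gives \eqref{lin}. A regular conditional law of $(H,X)$ gives a weakly c\`adl\`ag version of $\rho$, and \eqref{lin} for countably many $\varphi$ excludes jumps.

(ii) In the product setting take $\tau$ uniform on $[0,T]$. Using a second uniform variable, sample $X(\tau)$ from the normalisation of $S_\tau$ (put $X(\tau)=0$ if $S_\tau=0$), and solve \eqref{sde} on $[\tau,T]$. Put $H=T\,S_\tau(\RR^d)$ and $\rho_t=\EE[H1_{\{\tau\le t\}}\delta_{X(t)}|\mathcal G_T]$. In the computation of (i), the initial term becomes $\int_0^t\<S_s,\varphi\>ds$.
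\fproof

\subsection{A heavy-tailed mollifier}
For a kernel $k$ we write $k_\la=\la^{-d}k(\cdot/\la)$. Let $\chi$ be a smooth even probability density supported in the unit ball. Given $\ep\in(0,1)$, let $w$ be the probability density with Fourier transform $e^{-|\xi|^\ep}$. It has the following properties (see the Appendix). If $|z'-z|\le4\la+|z|/2$ and $n\le3$, then
\begin{equation}\label{w1}
w_\la(z')\asymp w_\la(z),\qquad|\nabla^nw_\la(z')|\le C(\la+|z|)^{-n}w_\la(z).
\end{equation}
For all $z,z'$, all $L\ge1$ and all $\la'\le\la$,
\begin{gather}
|w_\la(z)-w_\la(z')|\le C\la^{-1}|z-z'|\big(w_\la(z)+w_\la(z')\big),\label{w2}\\
w_{L\la}\le CL^\ep w_\la,\qquad w_\la*w_{\la'}\le Cw_\la.\label{w3}
\end{gather}

From now on $\la,\la'$ range over $\{1,\frac12,\frac14,\dots\}$. Choose a smooth, real, even function $\widehat{\psi^0}$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\widehat\psi(\xi)=\widehat{\psi^0}(\xi)-\widehat{\psi^0}(2\xi)$. For bounded, uniformly continuous $\varphi$ we have, with uniform convergence,
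\begin{equation}\label{LP}
\varphi=\psi^0_\la*\varphi+\sum_{\la'<\la}\psi_{\la'}*\varphi.
\end{equation}
Moreover $\psi=w*\widetilde\psi$ and $\psi^0=w*\widetilde\psi^0$, where $\widetilde\psi$ is a Schwartz function with integral $0$ and $|\widetilde\psi^0|\le Cw$ (see the Appendix).

\section{The Fokker-Planck PIDE as a characterisation of the conditional law}
Let $a(t,\cdot,\mu)=(\alpha,\beta,\gamma)(t,\cdot,\mu)$, for $(t,\mu)\in[0,T]\times\mathcal P$, be a jointly Borel family of triples. The state equation is
\begin{align}\label{MK}
dX(t)&=\alpha(t,X(t),\mu_t)dt+\beta(t,X(t),\mu_t)dB(t)+\int_\ZC\gamma(t,X(t^-),\mu_t,\zeta)\widetilde N(dt,d\zeta),\nonumber\\
\mu_t&=\mathcal L(X(t)|\mathcal F_t^{(1)}),
\end{align}
with a predictable version of $\mu$. The $k$ independent Poisson measures of \cite{AO} correspond to $\ZC=\{1,\dots,k\}\times\RR$. The stochastic Fokker-Planck PIDE $d\mu_t=A_0^*\mu_tdt+A_1^*\mu_tdB_1(t)$ means
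\begin{equation}\label{FP}
d\<\mu_t,\varphi\>=\<\mu_t,A_0^{a(t,\cdot,\mu_t)}\varphi\>dt+\<\mu_t,A_1^{a(t,\cdot,\mu_t)}\varphi\>dB_1(t);\quad\varphi\in C_c^\infty(\RR^d).
\end{equation}

\begin{definition}
A weak solution of \eqref{MK} is a c\`adl\`ag adapted solution on some filtered probability space carrying $B$ and $\widetilde N$. A solution of \eqref{FP} on $(\Omega,\mathbb G,P,B_1)$ is a continuous, $\mathbb G$-adapted, $\mathcal P$-valued process satisfying \eqref{FP}. It is not required to be adapted to $B_1$.
\end{definition}

By Lemma \ref{proj}, the conditional law of a weak solution of \eqref{MK} solves \eqref{FP}. We prove the converse under either of two assumptions. Both are understood to hold for all $t,\mu,\mu'$, with one constant $K\ge1$.

\medskip\noindent\textbf{(L)} The triple $a(t,\cdot,\mu)$ is $K$-Lipschitz, and $\|a(t,\cdot,\mu)-a(t,\cdot,\mu')\|\le KW_2(\mu,\mu')$.

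\medskip For the second assumption fix $\theta\in(0,1)$, $\kappa\in(0,2)$ and a measure $\nu_0\le\nu$ with
\begin{equation}\label{up}
\int_{\{\ell\le r\}}\ell^2d\nu_0\le Kr^{2-\kappa};\quad0<r\le1.
\end{equation}

\begin{definition}
The class $\mathcal H$ consists of the triples with $\|a\|\le K$ such that
\begin{gather}
|\alpha(x)-\alpha(x')|+|\beta(x)-\beta(x')|\le K|x-x'|^\theta,\nonumber\\
|\gamma(x,\zeta)-\gamma(x',\zeta)|\le K\ell(\zeta)|x-x'|^{(1+\theta)/2},\nonumber\\
\sum_{j=2}^m(\beta_j(x)\cdot e)^2+\int_{\{\ell\le r\}}(\gamma(x,\zeta)\cdot e)^2\nu_0(d\zeta)\ge K^{-1}r^{2-\kappa}|e|^2\label{nd}
\end{gather}
for all $x,x',e\in\RR^d$, $\zeta\in\ZC$ and $0<r\le1$.
\end{definition}

\noindent\textbf{(H)} The triple $a(t,\cdot,\mu)$ belongs to $\mathcal H$, and $\|a(t,\cdot,\mu)-a(t,\cdot,\mu')\|\le Kd_\theta(\mu,\mu')$.

\begin{remark}
\begin{itemize}
\item Conditions \eqref{up} and \eqref{nd} are of the type used by Picard \cite{P}. They hold with $\ell=|\zeta|$ if $\gamma=g(t,x,\mu)\zeta$, the matrix $gg^T$ is uniformly positive definite, and $\nu=\nu_0$ is a non-degenerate $\kappa$-stable L\'evy measure restricted to the unit ball. This measure may be singular, for example carried by the axes.
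\item If $\sum_{j\ge2}\beta_j\beta_j^T$ is uniformly positive definite, we may take $\nu_0=0$ and any $\kappa<2$. The theorem below then covers every $\theta\in(0,1)$.
\end{itemize}
\end{remark}

\begin{theorem}{(Well-posedness of the stochastic Fokker-Planck PIDE)}\label{main}\\
Assume either (L), or (H) with $\theta>1-\kappa/2$. Let $\mu_0\in\mathcal P$.
\begin{itemize}
\item[(i)] Equation \eqref{MK} has a weak solution with $\mathcal L(X(0))=\mu_0$, and the law of $(B_1,X)$ is unique.
\item[(ii)] On every $(\Omega,\mathbb G,P,B_1)$, equation \eqref{FP} has exactly one solution starting from $\mu_0$. It is adapted to $B_1$, and as a functional of $B_1$ it equals $\mathcal L(X(t)|\mathcal F_t^{(1)})$.
\item[(iii)] In case (H), solutions starting from $\mu_0$ and $\mu_0'$ satisfy
$$\EE\int_0^Td_\theta(\mu_t,\mu_t')^2dt\le CW_2(\mu_0,\mu_0')^2,$$
where $C$ depends only on $d,m,\theta,\kappa,K,T$ and $\int\ell^2d\nu$.
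\end{itemize}
Conversely, for every $d\ge1$, $\kappa\in(0,2)$ and $0<\theta\le1-\kappa/2$, there is an equation satisfying (H) for which uniqueness fails in both (i) and (ii).
\end{theorem}

\section{A stability estimate}
In this section $\theta>1-\kappa/2$. We define $\ep\in(0,\kappa/4)$, $b$ and $q$ by
$$2\theta=2-\kappa+4\ep,\qquad b=2-\kappa+\ep,\qquad q=b+\ep=2\theta-2\ep,$$
and we use the kernel $w$ with this $\ep$.

\subsection{A multiscale divergence}
Let $\mu^1,\mu^2,\mu^3$ be nonnegative measures. The first two are to be compared, and the third is an auxiliary weight. With $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,0)$ put
$$\pi=\sum_i\sigma_i\mu^i,\qquad M=\sum_i\mu^i.$$
Assume $0<M(\RR^d)\le M_0$. Constants may depend on $M_0$, but not on $\la$ or otherwise on the measures. Define
\begin{gather*}
u_\la=w_\la*\pi,\qquad v_\la=w_\la*M,\qquad f_\la=u_\la/v_\la\in[-1,1],\\
\Phi_\la=\int f_\la^2v_\la\,dy,\qquad I_\la=\int|\nabla f_\la|^2v_\la\,dy,\qquad\Psi_\la=\sum_{\la'\le\la}(\la'/\la)^q\Phi_{\la'},\\
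\mathcal E=\sum_\la\la^{b+\kappa}\Phi_\la,\qquad\mathcal V=\sum_\la\la^b\Phi_\la.
\end{gather*}
The sums are finite because $\Phi_\la\le M_0$. Since $q>b$, we have for every $\epsilon_1>0$
\begin{equation}\label{sums}
\sum_\la\la^b\Psi_\la\le C\mathcal V,\qquad\la^q\Psi_\la\le\Psi_1\le\epsilon_1\mathcal V+C_{\epsilon_1}\mathcal E.
\end{equation}

We say that a bounded Borel function $G\ge0$ \emph{controls $\varphi$ at scale $\la$} if
$$|\varphi|\le G,\qquad|\varphi(x)-\varphi(x')|\le(|x-x'|/\la)^\theta\big(G(x)+G(x')\big).$$
The second condition only needs checking for $|x-x'|\le\la$. Define the lower semicontinuous function
$$F_\la(y)=\frac1{v_\la(y)}\sup\big\{|\<\pi,\varphi\>|:\ w_\la(y-\cdot)\text{ controls }\varphi\text{ at scale }\la\big\}.$$
By \eqref{w1}, for $|y'-y|\le\la$ and $n\le2$, the components of $\la^n\nabla^nw_\la(y'-\cdot)$ are controlled by $Cw_\la(y-\cdot)$. Also $|\nabla^nv_\la|\le C\la^{-n}v_\la$ and $v_\la(y')\asymp v_\la(y)$. Hence
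\begin{equation}\label{df}
|\nabla^nf_\la(y')|\le C\la^{-n}F_\la(y);\quad|y'-y|\le\la,\ n\le2.
\end{equation}
Finally put $k=\sum_\la\la^{2\ep}w_\la\in L^1(\RR^d)$.

\begin{lemma}\label{dual}
If $G$ controls $\varphi$ at scale $\la$, then
\begin{equation}\label{dual1}
\<\pi,\varphi\>^2\le C\la^{-2\ep}\Psi_\la\int G^2\,(k*M)\,dx.
\end{equation}
Moreover,
\begin{equation}\label{dual2}
\int F_\la^2v_\la\,dy\le C\Psi_\la.
\end{equation}
\end{lemma}

\dproof
Since $\widetilde\psi$ has integral $0$ and $|z|^\theta|\widetilde\psi(z)|\le Cw(z)$, we have
$$|\widetilde\psi_{\la'}*\varphi|\le C(\la'/\la)^\theta(G+w_{\la'}*G).$$
Also $|\widetilde\psi^0_\la*\varphi|\le Cw_\la*G$. Insert \eqref{LP} into $\<\pi,\varphi\>$ and move the factors $w_{\la'}$ onto $\pi$. This gives
\begin{equation}\label{star}
|\<\pi,\varphi\>|\le C\sum_{\la'\le\la}(\la'/\la)^\theta\int(G+w_{\la'}*G)|u_{\la'}|\,dx.
\end{equation}
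By Jensen's inequality and \eqref{w3}, $\int(w_{\la'}*G)^2v_{\la'}\le C\int G^2v_{\la'}$. So the integral in \eqref{star} is at most $C(\Phi_{\la'}\int G^2v_{\la'})^{1/2}$. As $2\theta=q+2\ep$, the Cauchy-Schwarz inequality in $\la'$ gives \eqref{dual1}.

Now take $G=w_\la(y-\cdot)$ in \eqref{star}. By \eqref{w3} and Cauchy-Schwarz,
$$(F_\la v_\la)^2\le C\sum_{\la'\le\la}(\la'/\la)^q(w_\la*|u_{\la'}|)^2,$$
$$(w_\la*|u_{\la'}|)^2\le(w_\la*v_{\la'})\;w_\la*(f_{\la'}^2v_{\la'})\le Cv_\la\;w_\la*(f_{\la'}^2v_{\la'}).$$
Dividing by $v_\la$ and integrating gives \eqref{dual2}.
\fproof

\begin{lemma}\label{poin}
We have $\mathcal V\le C\sum_\la\la^{b+2}I_\la+C\mathcal E$.
\end{lemma}

\dproof
Let $L$ be a power of $2$, and let $L\la\le1$. Write
$$\Phi_\la=\int u_\la(f_\la-\chi_{L\la}*f_\la)\,dy+\int f_\la\,(\chi_{L\la}*u_\la)\,dy.$$
We have $v_\la(y)\le C_Lv_\la(y')$ for $|y-y'|\le L\la$. Integrating $\nabla f_\la$ along segments therefore gives $\int(f_\la-\chi_{L\la}*f_\la)^2v_\la\le C_L\la^2I_\la$. So the first term is at most $(C_L\la^2I_\la\Phi_\la)^{1/2}$.

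Next, $\chi+|\nabla\chi|\le Cw$. By \eqref{w3} and \eqref{w1}, $(\chi_{L\la}*w_\la)(y-\cdot)$ is controlled at scale $L\la$ by $Cw_{L\la}(y-\cdot)$, with $C$ independent of $L$. By \eqref{dual2} and \eqref{w3}, the second term is at most
$$C\int|f_\la|F_{L\la}v_{L\la}\,dy\le C(L^\ep\Phi_\la\Psi_{L\la})^{1/2}.$$
Thus $\Phi_\la\le C_L\la^2I_\la+CL^\ep\Psi_{L\la}$. Multiply by $\la^b$, sum, and bound the scales $\la>1/L$ by $L^\kappa\mathcal E$. By \eqref{sums},
$$\mathcal V\le C_L\sum_\la\la^{b+2}I_\la+CL^{\kappa-2}\mathcal V+L^\kappa\mathcal E.$$
Since $\kappa<2$, a large $L$ gives the claim.
\fproof

\subsection{Displacement by a H\"older vector field}
Fix $\la$ and drop it from $u,v,f,F,\Phi,\Psi$. Let $g,g^1,g^2,g^3$ be bounded Borel vector fields, and let $\eta,\delta\ge0$ be such that
\begin{equation}\label{osc}
|g(x)-g(x')|\le\eta\la(|x-x'|/\la)^\theta\ \text{ for }|x-x'|\le\la,\qquad|g^i-g|\le\delta\la.
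\end{equation}
Replace each $\mu^i$ by its image under $x\mapsto x+sg^i(x)$, and call the resulting quantities $u^s,v^s,f^s,\Phi(s)$. Put
\begin{gather*}
\phi_i=w_\la*(2\sigma_if-f^2),\qquad\Gamma(s)=\sum_i\int\phi_i(x+sg^i(x))\mu^i(dx),\\
\mathcal J=\Gamma(1)-\Gamma(0)-\Gamma'(0).
\end{gather*}
Since $\Gamma(s)=\int(2fu^s-f^2v^s)dy$, we have
\begin{equation}\label{gap}
\Phi(s)-\Gamma(s)=R(s):=\int(f^s-f)^2v^s\,dy\ge0.
\end{equation}
By \eqref{w1} these expressions may be differentiated twice under the integral. In particular $\Gamma(0)=\Phi$, $\Gamma'(0)=\Phi'(0)$, and
\begin{equation}\label{R2}
\tfrac12R''(0)=\int v^{-1}\big(\partial_su^s-f\partial_sv^s\big)^2\Big|_{s=0}dy.
\end{equation}

\begin{lemma}\label{disp}
Put $Q=\eta^2\Psi+\delta^2$. There is a constant $c_0\in(0,1/8]$, depending only on $d$, such that the following hold.
\begin{itemize}
\item[(a)] If $\eta+\delta\le c_0$, then $\mathcal J\le CQ$. If moreover $|g|\le\varrho\la$ with $\varrho\le1$, then
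$$\mathcal J\le CQ+C\varrho^4\Psi-c\int(g\cdot\nabla f)^2v\,dy.$$
\item[(b)] For all $\eta,\delta$,
$$|\Gamma'(0)|\le C(\Phi+Q),\qquad|\Phi''(0)|\le CQ,\qquad\Gamma''(0)\le CQ-c\int(g\cdot\nabla f)^2v\,dy.$$
\end{itemize}
\end{lemma}

\dproof
(a) We move the point $y$ along $\bar g=\chi_\la*g$. By \eqref{osc}, $|\bar g-g|\le\eta\la$ and $|\nabla\bar g|\le C\eta$. For $c_0$ small and $0\le s\le1$, the map $y\mapsto y+s\bar g(y)$ is a diffeomorphism. Its Jacobian satisfies $J_s\asymp1$ and $|\partial_s^nJ_s|\le C\eta^n$ for $n=1,2$. Let $\hat u,\hat v,\hat f$ be the values of $u^s,v^s,f^s$ at $y+s\bar g(y)$. Then
$$\Phi(s)=\int\frac{\hat u^2}{\hat v}J_s\,dy.$$

Fix $y$. Write $z=y-x$, $h=\bar g(y)-g(x)$ and $h^i=\bar g(y)-g^i(x)$. Chaining \eqref{osc} along a segment gives
$$|h|\le2\eta(\la+|z|),\qquad|h^i-h|\le\delta\la.$$
For $n=0,1,2$ let $E_n(z,h)=\partial_s^n[w_\la(z+sh)]=\nabla^nw_\la(z+sh)[h,\dots,h]$. Then
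$$\partial_s^n\hat u=\sum_i\sigma_i\int E_n(z,h^i)\mu^i(dx),\qquad\partial_s^n\hat v=\sum_i\int E_n(z,h^i)\mu^i(dx).$$
All arguments of $w_\la$ that occur below lie in the range of \eqref{w1}. Hence
\begin{equation}\label{vb}
\hat v\asymp v,\qquad|\partial_s^n\hat v|\le C(\eta+\delta)^nv.
\end{equation}
The mean value theorem in the variable $h$ gives
$$|E_n(z,h^i)-E_n(z,h)|\le\begin{cases}C\delta\,w_\la(z),&n=0,1,\\ C\delta(\eta+\delta)w_\la(z),&n=2.\end{cases}$$
Further, $|E_n(z,h)|\le C\eta^nw_\la(z)$. Suppose that $x$ moves by a distance $t\la$, with $t\le1$. Then $h$ changes by at most $\eta\la t^\theta$, and $z+sh$ by at most $2\la t^\theta$. By \eqref{w1}, $E_n(z,h)$ changes by at most $C\eta^nt^\theta w_\la(z)$. So $x\mapsto E_n(z,h)$ is controlled by $C\eta^nw_\la(y-\cdot)$, and its $\pi$-integral is at most $C\eta^nFv$ in absolute value.

With $H=\eta F+\delta$ we conclude that
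$$|\hat u|\le C(F+\delta)v,\qquad|\partial_s\hat u|\le CHv,\qquad|\partial_s^2\hat u|\le C(\eta+\delta)Hv.$$
Combining this with $|\hat f|\le1$ and \eqref{vb}, we get
\begin{equation}\label{fb}
(\eta+\delta)|\hat f|\le CH,\qquad|\partial_s\hat f|=|\partial_s\hat u-\hat f\partial_s\hat v|/\hat v\le CH.
\end{equation}
Therefore
\begin{align*}
|\partial_s(\hat u^2/\hat v)|&=|2\hat f\partial_s\hat u-\hat f^2\partial_s\hat v|\le C|\hat f|Hv,\\
|\partial_s^2(\hat u^2/\hat v)|&=|2\hat f\partial_s^2\hat u-\hat f^2\partial_s^2\hat v+2\hat v(\partial_s\hat f)^2|\le CH^2v.
\end{align*}
By \eqref{fb}, the same two bounds hold for the derivatives of $J_s\hat u^2/\hat v$. By \eqref{dual2}, $\int H^2v\le CQ$. Thus
\begin{equation}\label{Phib}
|\Phi'(0)|\le C(\Phi Q)^{1/2},\qquad\sup_{0\le s\le1}|\Phi''(s)|\le CQ.
\end{equation}
Taylor's formula and \eqref{gap} now give $\mathcal J\le CQ-R(1)\le CQ$.

Suppose that $|g|\le\varrho\la$. The same change of variables gives
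$$R(1)\ge c\int\big(\hat f|_{s=1}(y)-f(y+\bar g(y))\big)^2v(y)\,dy.$$
By \eqref{fb}, $|\hat f|_{s=1}-f|\le CH$. By \eqref{df},
$$|f(y+\bar g(y))-f(y)-g(y)\cdot\nabla f(y)|\le C(\eta+\varrho^2)F(y).$$
Hence $R(1)\ge c\int(g\cdot\nabla f)^2v-CQ-C\varrho^4\Psi$, which completes (a).

(b) Apply \eqref{Phib} and (a) to $tg,tg^i$ with $t>0$ small. This multiplies $\eta,\delta,\varrho$ by $t$. Divide by $t$ or $t^2$, as appropriate, and let $t\to0$.
\fproof

\subsection{The drift of the divergence}
Let $a^i=(\alpha^i,\beta^i,\gamma^i)$, $i=1,2,3$, be triples with $\|a^i\|\le K$. The subscripts $\alpha$, $\beta_j$ and $\zeta$ will indicate the choices $g^i=\alpha^i$, $g^i=\beta_j^i$ and $g^i=\gamma^i(\cdot,\zeta)$ in Section 4.2. Define
$$\mathcal A_\la=\Gamma_\alpha'(0)+\frac12\Phi_{\beta_1}''(0)+\frac12\sum_{j\ge2}\Gamma_{\beta_j}''(0)+\int_\ZC\mathcal J_\zeta\,\nu(d\zeta).$$
Equivalently, $\mathcal A_\la=\sum_i\<\mu^i,A_0^{a^i}\phi_i\>+\frac12R_{\beta_1}''(0)$. In particular $|\mathcal A_\la|\le C\la^{-2}$.

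\begin{lemma}\label{ito}
Let $\mu_t^i$ solve \eqref{lin} with triples $a_t^i$ and sources $S_t^i$. Suppose that $S^1=S^2$ and that $M_t$ never vanishes. Then
$$\EE\Phi_\la\big|_t-\EE\Phi_\la\big|_0=\EE\int_0^t\Big(\mathcal A_\la-\sum_i\<S^i,w_\la*f_\la^2\>\Big)ds.$$
\end{lemma}

\dproof
Test \eqref{lin} with $w_\la(y-\cdot)$. Then $u=u_\la(y)$ and $v=v_\la(y)>0$ are continuous semimartingales, and
$$d(u^2/v)=2f\,du-f^2dv+v^{-1}\big(d[u]-2f\,d[u,v]+f^2d[v]\big).$$
By \eqref{w1} the $dB_1$-integrand is bounded. The drift has $L^1(dy)$-norm at most $C\la^{-2}$. For its jump part this follows from Taylor's formula and $\int\ell^2d\nu<\infty$. We may therefore take expectations and integrate in $y$. The first two terms give $\sum_i\<\mu^i,A_0^{a^i}\phi_i\>+\sum_i\<S^i,\phi_i\>$, and the last gives \eqref{R2}. The contributions of $2\sigma_if$ to the source terms cancel because $S^1=S^2$.
\fproof

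A jump map $\Theta_\zeta$ can send a whole region to one point, so Lemma \ref{disp}(a) does not cover all jumps. The remaining ones will be paid for by feeding mass into $\mu^3$. For $a\in\mathcal H$ define the measure $\mathcal S^aM$ by
$$\<\mathcal S^aM,\varphi\>=\int_\ZC\ell(\zeta)^2\int\varphi(\Theta_\zeta(x))\,(k*M)(x)\,dx\,\nu(d\zeta).$$
Its mass is $\Lambda M(\RR^d)$, where $\Lambda=\|k\|_{L^1}\int\ell^2d\nu$.

\begin{lemma}\label{drift}
Let $a\in\mathcal H$ and $D=\max_i\|a^i-a\|$. Then
$$\sum_\la\la^{b+\kappa}\big(\mathcal A_\la-\<\mathcal S^aM,w_\la*f_\la^2\>\big)\le-c\mathcal V+C\mathcal E+CD^2.$$
\end{lemma}

\dproof
Fix $\la$. In each use of Lemma \ref{disp}, $g$ is the corresponding coefficient of $a$. Put
$$Q_*=\la^{2\ep-\kappa}\Psi+D^2\la^{-2},$$
and note that $2\ep-\kappa=2\theta-2-2\ep<0$.

\emph{Drift and Brownian terms.} Here \eqref{osc} holds with $\eta=K\la^{\theta-1}$ and $\delta=D/\la$. By Lemma \ref{disp}(b), these terms contribute at most
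$$CQ_*-c\sum_{j\ge2}\int(\beta_j\cdot\nabla f)^2v\,dy.$$

\emph{A bound for every jump.} For the mark $\zeta$, \eqref{osc} holds with $\eta=K\ell\la^{(\theta-1)/2}$ and $\delta=D\ell/\la$, so $Q\le C\ell^2Q_*$. We claim that
\begin{equation}\label{alljumps}
\mathcal J_\zeta\le C\ell^2Q_*+\ell^2U_\zeta,\qquad U_\zeta:=\int(w_\la*f^2)(\Theta_\zeta(x))\,(k*M)(x)\,dx.
\end{equation}
If $\eta+\delta\le c_0$, this follows from Lemma \ref{disp}(a). In any case, Lemma \ref{disp}(b) and $\Gamma(0)\ge0$ give
$$\mathcal J_\zeta\le\Gamma(1)+C(\Phi+Q).$$
If $\delta>c_0/2$, then $\Gamma(1)$ and $\Phi$ are at most $3M_0\le C\delta^2$, and \eqref{alljumps} follows.

There remains the case $\eta>c_0/2\ge\delta$, in which $\Phi\le CQ$. For $|y'-y|\le\delta\la$, \eqref{w1} and Jensen's inequality give
$$|\phi_i(y')-\phi_i(y)|\le C\delta\,(w_\la*|f|)(y)\le(w_\la*f^2)(y)+C\delta^2.$$
Using this with $y=\Theta_\zeta(x)$ and $y'=x+\gamma^i(x,\zeta)$, we get
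$$\Gamma(1)\le2\<\pi,(w_\la*f)\circ\Theta_\zeta\>+C\delta^2.$$
For $|x-x'|\le\la$ we have $|\Theta_\zeta(x)-\Theta_\zeta(x')|\le C\eta\la(|x-x'|/\la)^\theta$. So by \eqref{w2}, $(w_\la*f)\circ\Theta_\zeta$ is controlled by $C\eta\,(w_\la*|f|)\circ\Theta_\zeta$. Then \eqref{dual1} yields
$$2|\<\pi,(w_\la*f)\circ\Theta_\zeta\>|\le C\eta\la^{-\ep}(\Psi U_\zeta)^{1/2}\le\ell^2U_\zeta+C\la^{\theta-1-2\ep}\Psi.$$
Since $1\le C\eta^2=CK^2\ell^2\la^{\theta-1}$, the last term is at most $C\ell^2Q_*$. This proves \eqref{alljumps}. Note that $\int\ell^2U_\zeta\,\nu(d\zeta)=\<\mathcal S^aM,w_\la*f^2\>$.

\emph{The gain from small jumps.} Let $0<r\le c_0/(3K)$. If $\ell\le r\la$, then $\eta+\delta\le3Kr\le c_0$, because $D\le2K$. So the second bound of Lemma \ref{disp}(a) applies, with $\varrho=K\ell/\la$. Integrate that bound against $1_{\{\ell\le r\la\}}\nu_0$, and integrate \eqref{alljumps} against the rest of $\nu$. By \eqref{up},
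$$\int_{\{\ell\le r\la\}}(\ell/\la)^4d\nu_0\le Kr^{4-\kappa}\la^{-\kappa}.$$
By \eqref{nd} at radius $r\la$, the negative terms from the Brownian motions and the jumps add up to at most $-c(r\la)^{2-\kappa}I_\la$. Hence, with constants independent of $r$,
$$\mathcal A_\la-\<\mathcal S^aM,w_\la*f_\la^2\>\le r^{2-\kappa}\la^{-\kappa}\big(-c\la^2I_\la+Cr^2\Psi_\la\big)+CQ_*.$$

\emph{Summation.} We have $\la^{b+\kappa}Q_*=\la^\ep(\la^q\Psi_\la+D^2)$. By \eqref{sums} and Lemma \ref{poin}, the sum in the statement is at most
$$r^{2-\kappa}(-c\mathcal V+C\mathcal E+Cr^2\mathcal V)+C\Psi_1+CD^2.$$
Choose first $r$ small, and then $\epsilon_1$ in \eqref{sums} small.
\fproof

\begin{theorem}{(Stability)}\label{stab}\\
Let $\theta>1-\kappa/2$. Let $\mu^1,\mu^2$ be $\mathcal P$-valued solutions of \eqref{lin} with predictable triples $a_t^1,a_t^2$ of norm at most $K$. Suppose there are a predictable $a_t\in\mathcal H$ and a constant $\Delta\ge0$ such that
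$$\|a_t^i-a_t\|\le\Delta+Kd_\theta(\mu_t^1,\mu_t^2);\quad i=1,2.$$
Then, with $C$ as in Theorem \ref{main}(iii),
$$\EE\int_0^T\Big(d_\theta(\mu_t^1,\mu_t^2)^2+\sum_\la\la^b\|w_\la*(\mu_t^1-\mu_t^2)\|_{L^1}^2\Big)dt\le C\big(\EE W_2(\mu_0^1,\mu_0^2)^2+\Delta^2\big).$$
\end{theorem}

\dproof
For $0<h\le1$ let $a_t^3=\chi_h*a_t$. This triple is Lipschitz with a constant depending on $h$, and it satisfies $\|a_t^3\|\le K$ and $\|a_t^3-a_t\|\le Ch^\theta$.

Put $\rho^0=\mu^1+\mu^2$. By Lemma \ref{proj}(ii), there is a solution $\rho^{n+1}$ of \eqref{lin} with triple $a_t^3$, source $\mathcal S^{a_t}\rho_t^n$ and initial value $0$. The mass of $\rho_t^n$ is $2(\Lambda t)^n/n!$. So $\mu^3=\sum_{n\ge1}\rho^n$ converges uniformly in total variation, and it solves \eqref{lin} with source $\mathcal S^{a_t}M_t$, where $M=\mu^1+\mu^2+\mu^3$. The mass of $M_t$ is at most $2e^{\Lambda T}$, for every $h$.

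By \eqref{dual1} with $G=1$ and $\la=1$, we have $d_\theta(\mu_t^1,\mu_t^2)^2\le C\Psi_1$. Hence $D^2\le C(\Delta^2+h^{2\theta}+\Psi_1)$. Sum Lemma \ref{ito} with the weights $\la^{b+\kappa}=\la^{2+\ep}$, which is allowed because $|\mathcal A_\la|\le C\la^{-2}$. Apply Lemma \ref{drift} and absorb $\Psi_1$ by \eqref{sums}. We obtain
$$\EE\mathcal E_t+c\int_0^t\EE\mathcal V_sds\le\EE\mathcal E_0+C\int_0^t\EE\mathcal E_sds+C(\Delta^2+h^{2\theta}).$$

For any coupling $\Pi$ of $\mu_0^1$ and $\mu_0^2$, \eqref{w2} and Cauchy-Schwarz give, at time $0$,
$$u_\la(y)^2\le C\la^{-2}v_\la(y)\int|x-x'|^2\big(w_\la(y-x)+w_\la(y-x')\big)\Pi(dx,dx').$$
Thus $\mathcal E_0\le CW_2(\mu_0^1,\mu_0^2)^2$. By Gronwall's lemma,
$$\int_0^T\EE\mathcal V_t\,dt\le C\big(\EE W_2(\mu_0^1,\mu_0^2)^2+\Delta^2+h^{2\theta}\big).$$
Since $\Psi_1\le\mathcal V$ and $\|u_\la\|_{L^1}^2\le C\Phi_\la$, the integrand in the statement is at most $C\mathcal V_t$. It does not depend on $h$, so we may let $h\to0$.
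\fproof

\section{Proof of well-posedness}
We first treat the linear equation. The initial time $0$ plays no special role in the next lemma.

\begin{lemma}\label{linuniq}
Let $a_t$ be predictable. Suppose that it is always $K$-Lipschitz, or that it is always in $\mathcal H$ with $\theta>1-\kappa/2$. Then two $\mathcal P$-valued solutions of \eqref{lin} with the same, possibly random, initial value are indistinguishable.
\end{lemma}

\dproof
In the second case use Theorem \ref{stab} with $\Delta=0$, and continuity in time.

In the first case we use Lemmas \ref{disp} and \ref{ito}, which do not involve $\mathcal H$, with the auxiliary values $\theta=3/4$ and $\kappa=1$. The set $\ZC_1=\{K\ell>c_0\}$ has finite measure $\Lambda_1=\nu(\ZC_1)$. Consider the triple
$$a'=\Big(\alpha-\int_{\ZC_1}\gamma\,d\nu,\ \beta,\ \gamma1_{\ZC\setminus\ZC_1}\Big).$$
We claim that two solutions for $a'$ with the same source and the same initial probability measure coincide. Take them as $\mu^1,\mu^2$, and take $\mu^3=0$. Lemma \ref{disp} applies with $\delta=0$. We may take $\eta=C$ for the drift and the Brownian terms, and $\eta=K\ell\le c_0$ for the nonzero jumps. Hence $\mathcal A_\la\le C\Psi_\la$. The source term in Lemma \ref{ito} is nonpositive, so summation with the weights $\la^b$ gives $\EE\mathcal V_t\le C\int_0^t\EE\mathcal V_sds$. Thus $\mathcal V_t=0$, and the claim follows.

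Now let $\mu,\mu'$ be two solutions for $a$. Then $\widetilde\mu_t=e^{\Lambda_1t}\mu_t$ solves \eqref{lin} for $a'$ with source
$$S_t=\int_{\ZC_1}\widetilde\mu_t\circ\Theta_\zeta^{-1}\,\nu(d\zeta).$$
Define $\widetilde\mu'$ and $S'$ in the same way. Let $\rho^\pm$ be the solutions for $a'$ with sources $(S-S')^\pm$ given by Lemma \ref{proj}(ii). Then $\widetilde\mu+\rho^-$ and $\widetilde\mu'+\rho^+$ have the same source, so they coincide. In total variation norm,
$$\|\widetilde\mu_t-\widetilde\mu_t'\|_{TV}\le\int_0^t\|S_s-S_s'\|_{TV}ds\le\Lambda_1\int_0^t\|\widetilde\mu_s-\widetilde\mu_s'\|_{TV}ds.$$
Gronwall's lemma finishes the proof.
\fproof

\noindent Proof of Theorem \ref{main}(i)--(iii).

\emph{Step 1: Uniqueness for \eqref{FP}.} Let $\mu,\mu'$ be two solutions. In case (H), apply Theorem \ref{stab} with $a_t=a_t^1=a(t,\cdot,\mu_t)$, $a_t^2=a(t,\cdot,\mu_t')$ and $\Delta=0$. This gives (iii), and hence uniqueness.

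In case (L) we freeze the measure, as in \cite{KX,CG}. Let $\mu_0=\mu_0'$. On the product space let $X,X'$ solve \eqref{sde} with the triples $a(t,\cdot,\mu_t)$ and $a(t,\cdot,\mu_t')$, from one initial variable on $\Omega'$ with law $\mu_0$. By Lemmas \ref{proj} and \ref{linuniq}, their conditional laws given $\mathcal G_T$ are $\mu_t$ and $\mu_t'$. Hence $\EE W_2(\mu_t,\mu_t')^2\le\EE|X(t)-X'(t)|^2<\infty$. The It\^o isometry and Gronwall's lemma give $X=X'$, so $\mu=\mu'$.

\emph{Step 2: Existence for \eqref{MK}.} In case (L), the same $L^2$ estimate makes the Picard iteration for $X-X(0)$ converge to a strong solution.

In case (H) put $a^n(t,\cdot,\mu)=\chi_{1/n}*a(t,\cdot,\chi_{1/n}*\mu)$. These coefficients satisfy (L) with a constant depending on $n$. Moreover $\|a^n(t,\cdot,\mu)\|\le K$ and $\|a^n(t,\cdot,\mu)-a(t,\cdot,\mu)\|\le Cn^{-\theta}$. Let $(X^n,\mu^n)$ be the corresponding solutions, all driven by the same noise. For $n'\ge n$, Theorem \ref{stab} with $a_t=a(t,\cdot,\mu_t^n)$ gives
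$$\EE\int_0^Td_\theta(\mu_t^n,\mu_t^{n'})^2dt\le Cn^{-2\theta}.$$
So $\mu^n$ converges in this sense to a $\mathcal P$-valued predictable functional $\bar\mu_t(B_1)$.

The coefficients are uniformly bounded, so $(B_1,X^n)$ is tight in the Skorokhod space by Aldous' criterion, and its limit points have no fixed times of discontinuity. Along a subsequence, take copies $(B_1^n,X^n)$ that converge almost surely to a pair $(B_1,X)$. All the $B_1^n$ have the same law. By Lusin's theorem, $\bar\mu_t(B_1^n)\to\bar\mu_t(B_1)$ in probability for each $t$. Therefore $\mu_t^n(B_1^n)\to\bar\mu_t(B_1)$ in $dt\otimes P$-measure.

The coefficients are continuous in $(x,\mu)$. By bounded convergence, $(B_1,X)$ solves the martingale problem of the system formed by $B_1$ and \eqref{sde}, with $a_t=a(t,\cdot,\bar\mu_t)$. We now use the representation theorem in \cite[Chapter XIV]{J}: a solution of the martingale problem of a stochastic equation with predictable coefficients, driven by a Brownian motion and a Poisson measure, solves that equation on an extension of the probability space. Thus $X$ solves \eqref{sde}, and $B_1$ is the first component of the driving Brownian motion.

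For bounded continuous $H$ and $\varphi$, pass to the limit in
$$\EE[H(B_1^n)\varphi(X^n(t))]=\EE[H(B_1^n)\<\mu_t^n(B_1^n),\varphi\>].$$
This gives $\mathcal L(X(t)|\mathcal F_T^{(1)})=\bar\mu_t$ for almost every $t$. So we may replace $\bar\mu$ in the coefficients by the continuous conditional law of Lemma \ref{proj}, and $X$ solves \eqref{MK}.

\emph{Step 3: Proof of (ii).} The conditional law of any weak solution is an adapted functional of $B_1$ that solves \eqref{FP}. The same functional gives a solution on every $(\Omega,\mathbb G,P,B_1)$. By Step 1 there is no other.

\emph{Step 4: Uniqueness in law.} We use a conditional form of the argument in \cite[Section 6.2]{SV}. By (ii), the triple $a_t=a(t,\cdot,\mu_t)$ is the same functional of $B_1$ for all weak solutions. Take $t_1\le\dots\le t_n$ and Borel functions $h_j:\RR^d\to[1,2]$, and put
$$\rho_t^n=\EE\Big[\prod_{j\le n}h_j(X(t_j))\,\delta_{X(t)}\Big|\mathcal F_T^{(1)}\Big];\quad t\ge t_n.$$
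Then $\rho^0=\mu$ and $\rho^n_{t_n}=h_n\rho^{n-1}_{t_n}$. The mass of $\rho_t^n$ is constant in $t$ and $\mathcal F_{t_n}^{(1)}$-measurable. After division by this mass, $\rho^n$ is a $\mathcal P$-valued solution of \eqref{lin} on $[t_n,T]$, by Lemma \ref{proj}. By Lemma \ref{linuniq} on Wiener space and induction on $n$, $\rho^n$ is the same functional of $B_1$ for all weak solutions. This determines the law of $(B_1,X)$.
\fproof

\section{Absolute continuity of the conditional law}
Comparing the solution with its own translates gives a density, even when $X(0)$ is deterministic.

\begin{theorem}\label{dens}
Assume (H) with $\theta>1-\kappa/2$. For every $\mu_0\in\mathcal P$, the solution of \eqref{FP} satisfies $\mu_t(dx)\ll dx$ for $dt\otimes P$-almost every $(t,\omega)$.
\end{theorem}

\dproof
Let $e_1,\dots,e_d$ be the standard basis, and let $\mu_t^{j,\la}$ be the translate of $\mu_t$ by $\la e_j$. It solves \eqref{lin} with the translated triple, which is within $C\la^\theta$ of $a(t,\cdot,\mu_t)$. Also $W_2(\mu_0,\mu_0^{j,\la})\le\la$. Theorem \ref{stab} gives
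$$\EE\int_0^T\|w_\la*(\mu_t-\mu_t^{j,\la})\|_{L^1}^2dt\le C\la^{2\theta-b}=C\la^{3\ep}.$$
On the support of $\widehat\psi$ we have $\sum_l|1-e^{i\xi_l}|^2>0$. So the formula
$$\widehat{p^j}(\xi)=\frac{\widehat\psi(\xi)e^{|\xi|^\ep}(1-e^{i\xi_j})}{\sum_l|1-e^{i\xi_l}|^2}$$
defines Schwartz functions $p^j$, and $\psi_\la*\mu_t=\sum_jp^j_\la*w_\la*(\mu_t-\mu_t^{j,\la})$. Hence the series $\psi^0*\mu_t+\sum_{\la<1}\psi_\la*\mu_t$ converges absolutely in $L^1(\RR^d)$ for almost every $(t,\omega)$. Its sum in the sense of distributions is $\mu_t$.
\fproof

\section{Examples}
In both examples $T=1$, $m=2$, $\mu_0=\delta_0$, $\alpha=0$, and
$$\ZC=\{\zeta\in\RR^d:0<|\zeta|\le1\},\quad\nu=\nu_0=|\zeta|^{-d-\kappa}d\zeta,\quad\gamma=\zeta,\quad\ell=|\zeta|.$$
Then \eqref{up} and \eqref{nd} hold. The L\'evy process $Z(t)=\int_0^t\int\zeta\,\widetilde N(ds,d\zeta)$ is isotropic, and $\EE e^{i\xi\cdot Z(t)}=e^{-t\Upsilon(\xi)}$ with $0\le\Upsilon(\xi)\le C|\xi|^\kappa$.

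\subsection{Non-uniqueness at and below the threshold}
Let $d\ge1$ and $0<\theta\le1-\kappa/2$. Choose a Lipschitz function $h:\RR\to[0,1]$ with $h(1)=0$ and $h(e^{-\kappa/4})=1$. Put $\xi_t=t^{-1/\kappa}e_1$, $\beta_1=0$, $\beta_2(0,\mu)=0$ and
$$\beta_2(t,\mu)=t^{1/\kappa-1/2}\,h\Big(e^{t\Upsilon(\xi_t)}\int\cos(\xi_t\cdot x)\mu(dx)\Big)e_1;\quad t>0.$$
The factor $e^{t\Upsilon(\xi_t)}$ is bounded, and the $C^\theta$-norm of $\cos(\xi_t\cdot x)$ is at most $Ct^{-\theta/\kappa}$. So the Lipschitz constant of $\beta_2(t,\cdot)$ for $d_\theta$ is at most
$$Ct^{(1-\kappa/2-\theta)/\kappa}\le C.$$
Thus (H) holds. For $n\in\{0,1\}$ let
$$X^n(t)=Z(t)+ne_1\int_0^ts^{1/\kappa-1/2}dB_2(s).$$
The stochastic integral has variance $\frac\kappa2t^{2/\kappa}$. Hence
$$e^{t\Upsilon(\xi_t)}\EE\cos(\xi_t\cdot X^n(t))=e^{-n\kappa/4},\qquad\beta_2\big(t,\mathcal L(X^n(t))\big)=nt^{1/\kappa-1/2}e_1.$$
Both processes are independent of $B_1$, so both solve \eqref{MK}. Their laws solve \eqref{FP} and differ at every $t>0$. This proves the last assertion of Theorem \ref{main}.

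\subsection{Non-uniqueness caused by the common noise coefficient alone}
Let $d\ge2$ and $0<\theta<1-\kappa/2$, so that $p=1/(2-2\theta)$ lies in $(1/2,1/\kappa)$. We use a rotation whose It\^o correction acts as an outward drift. Near the origin this drift outruns the jumps, as in the example of Tanaka, Tsuchiya \& Watanabe \cite{TTW}.

Write $x^\perp=(-x_2,x_1,0,\dots,0)$ and $x^\flat=(x_1,x_2,0,\dots,0)$. Let $h$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\beta_2=0$, $\beta_1(0,x)=0$ and
$$\beta_1(t,x)=\sqrt{2p/t}\;h(|x|/t^p)\,x^\perp;\quad t>0.$$
Since $p-1/2=p\theta$, we have $\beta_1(t,x)=t^{p\theta}\Sigma(x/t^p)$ with $\Sigma\in C_c^\infty$. So $\beta_1$ is bounded, jointly continuous and uniformly $\theta$-H\"older in $x$, and (H) holds.

Suppose that $\mu$ is invariant under the rotations of the $(x_1,x_2)$-plane. Then $\<\mu,g\,x^\perp\cdot\nabla\varphi\>=0$ for every bounded invariant $g$ and every $\varphi\in C_c^\infty$. Moreover,
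$$(x^\perp\cdot\nabla)^2\varphi=(x^\perp)^T\nabla^2\varphi\,x^\perp-x^\flat\cdot\nabla\varphi.$$
It follows that
$$\<\mu,\beta_1\cdot\nabla\varphi\>=0,\qquad\<\mu,\tfrac12\beta_1^T\nabla^2\varphi\,\beta_1\>=\<\mu,V\cdot\nabla\varphi\>,$$
where $V(t,x)=\frac pt\,h(|x|/t^p)^2x^\flat$. Note that $|V|\le Ct^{p-1}$ is integrable in time. By It\^o's formula, if an adapted solution of
\begin{equation}\label{ode}
dY(t)=V(t,Y(t))dt+dZ(t),\qquad Y(0)=0,
\end{equation}
has invariant marginal laws, then these laws solve \eqref{FP}.

By \cite{BG2}, $t^{-p'}Z(t)\to0$ almost surely as $t\to0$, for every $p'<1/\kappa$. Let $\xi$ be either $0$, or uniform on the unit circle of the plane and independent of $Z$. Define
$$\bar Y(t)=Z(t)+t^p\Big(\xi+p\int_0^ts^{-p-1}Z(s)^\flat ds\Big).$$
The integral converges, $t^{-p}\bar Y(t)\to\xi$, and $d\bar Y=\frac pt\bar Y^\flat dt+dZ$. So $\bar Y$ solves \eqref{ode} on a random initial interval, on which $|\bar Y(t)|\le2t^p$.

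The field $V$ is Lipschitz in $x$ for $t\ge1/n$. Solve the differential equation in \eqref{ode} pathwise from the point $\bar Y(1/n)$ at time $1/n$. For each $t>0$ the result is eventually constant in $n$. The limit $Y$ is an adapted solution of \eqref{ode} that agrees with $\bar Y$ near time $0$. The construction commutes with rotations of the plane, so the marginal laws are invariant. Finally, $t^{-p}|Y(t)|$ tends to $0$ for the first choice of $\xi$ and to $1$ for the second, so the two families of laws differ. We have shown:

\begin{theorem}
Let $d\ge2$, $\kappa\in(0,2)$ and $0<\theta<1-\kappa/2$. There are coefficients satisfying (H) and not depending on $\mu$, with additive jumps and with $\alpha=\beta_2=0$, for which \eqref{FP} has two different solutions starting from $\delta_0$.
\end{theorem}

\begin{remark}
The threshold is forced by the Brownian coefficients. We do not claim that the exponents of $\alpha$ and $\gamma$ are optimal separately. For equations without Brownian terms, \cite{FKM} allows lower ones under other hypotheses. We also leave open the case $\theta=1-\kappa/2$ for coefficients that do not depend on $\mu$.
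\end{remark}

\section{Summary}
\begin{itemize}
\item Under (L), and under (H) with $\theta>1-\kappa/2$, the conditional law is the only probability-valued solution of the stochastic Fokker-Planck PIDE, and the state equation is weakly well posed.
\item In particular, the uniqueness hypothesis of \cite{AO} holds for every feedback control whose closed-loop coefficients satisfy one of these conditions.
\item In the H\"older case the solution is stable in its initial value and has a density for almost every $(t,\omega)$.
\item For $\theta\le1-\kappa/2$, assumption (H) does not imply uniqueness.
\end{itemize}

\section{Appendix: Estimates for the mollifier}
Let $w^{[d]}$ be the radial profile of $w$ in dimension $d$. By \cite{BG1}, $w^{[d]}(r)\asymp(1+r)^{-d-\ep}$. The stable law is a mixture of centred Gaussian laws, with a mixing measure that does not depend on $d$. Differentiating the mixture shows that $\nabla w^{[d]}(|z|)$ is a constant multiple of $z\,w^{[d+2]}(|z|)$. By iteration and scaling,
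$$w_\la(z)\asymp\la^\ep(\la+|z|)^{-d-\ep},\qquad|\nabla^nw_\la(z)|\le C_n(\la+|z|)^{-n}w_\la(z).$$
If $|z'-z|\le4\la+|z|/2$, then $\la+|z'|\asymp\la+|z|$, which gives \eqref{w1}. Inequality \eqref{w2} follows for $|z-z'|\le\la$, and it is trivial otherwise. The first part of \eqref{w3} follows from the two-sided bound. The second follows from the first, because $w_\la*w_{\la'}=w_{\la''}$ with $(\la'')^\ep=\la^\ep+(\la')^\ep$.

The Fourier transform of $\widetilde\psi$ is $\widehat\psi\,e^{|\xi|^\ep}$, which is smooth and supported in an annulus. The Fourier transform of $\widetilde\psi^0$ is
$$\widehat{\psi^0}(\xi)e^{|\xi|^\ep}=\widehat{\psi^0}(\xi)+\sum_{n\ge0}\widehat{\psi^0}(\xi)\big(e^{|\xi|^\ep}-1\big)\widehat\psi(2^{n-1}\xi).$$
Term number $n$ is supported where $|\xi|\asymp2^{-n}$, and its derivatives of order $j$ are at most $C_j2^{n(j-\ep)}$. So its inverse transform is at most $C2^{-n(d+\ep)}(1+2^{-n}|z|)^{-d-1}$ in absolute value. Since $\ep<1$, summation gives $|\widetilde\psi^0(z)|\le C(1+|z|)^{-d-\ep}\le Cw(z)$.

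\end{document}
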